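\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}

\title{IT formulae for gamma target:\\ a short proof by change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the formula of Arras and Swan for
the derivative of the mutual information across the quadratic gamma channel
with shape parameter $\alpha\ge 1/2$. The proof consists of a Gaussian change
of measure, written in polar coordinates, and the chain rule along the sample
paths of the output. It uses no Stein identity, integration by parts or
Bessel function. It applies to every nonnegative input with finite mean,
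whereas the original proof requires a moment of order $\alpha+4$. The gamma
De Bruijn identity, on which the original proof depends, follows as a
corollary under the usual normalization of the mean.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write $P^X$ for the law of a random variable $X$. The \emph{relative entropy}
of $X$ with respect to $Y$ and the \emph{mutual information} of the pair
$(X,Y)$ are
\begin{equation*}
  D(X\|Y)=E\left[\log\frac{\dd P^X}{\dd P^Y}(X)\right],
  \qquad
  I(X;Y)=E\left[\log\frac{\dd P^{X,Y}}{\dd(P^X\otimes P^Y)}(X,Y)\right],
\end{equation*}
with value $+\infty$ when the density in question does not exist. Along the
additive Gaussian channel, the derivatives of these two quantities are known
objects of estimation theory. The first leads to Fisher information, by the
De Bruijn identity \cite{Stam}. The second leads to the minimum mean square
error, by the identity of Guo, Shamai and Verd\'u (GSV) \cite{GSV}.

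Arras and Swan \cite{AS} introduced a quadratic channel adapted to the gamma
distribution, and their main result is a GSV identity for this channel; we
recall it in Section~\ref{sec:identities}. Their proof has three parts. The
first is the gamma De Bruijn identity of \cite{Stroll}. To obtain it, one
writes the output density as a mixture of Bessel functions and bounds it well
enough to differentiate the entropy under the integral sign
\cite[Sections 4 and 7]{Stroll}; this is where a moment of order $\alpha+4$
enters. The second is a representation of the score of the output, derived
from gamma and Gaussian Stein identities. The third is a set of rescaling
formulae for the gamma Fisher information.

Derivative formulae are also known for much wider classes of channels, under
regularity conditions which remain to be checked in each case. Palomar and
Verd\'u \cite{PV} treat general parametrized channels. Wibisono, Jog and Loh
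\cite{WJL} treat diffusions, assuming smooth, rapidly decreasing densities
and vanishing boundary terms. More recently, a De Bruijn identity for Wishart
target was obtained in \cite{Wishart} under regularity assumptions, and score
representations for squared Bessel processes were derived in \cite{TTZZ} from
the transition density.

In this paper we replace the three parts of the proof in \cite{AS} by one
computation, valid for $\alpha\ge1/2$ and every nonnegative input with finite
mean. The output of the channel is the squared length of a vector in the
plane, and the input only shifts the Gaussian coordinate of this vector.
Without the shift, length and direction are independent. The likelihood ratio
of the output against pure noise is therefore an average of Gaussian
likelihood ratios, and its logarithmic derivatives are conditional
expectations. Differentiating its logarithm along a sample path produces two
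terms. One is centered, the other gives the formula, and both are integrable
by the Cauchy--Schwarz inequality.

The tools are not new. The idea of differentiating on a probability space
which does not depend on the channel parameter is that of Han and Song
\cite{HS}, who apply it to Gaussian channels. Likelihood ratios against pure
noise are used for Gaussian channels in \cite{GSV,Zakai}. The last step, from
relative entropy to mutual information, is the standard decomposition also
used in \cite{GSV,AS}. Our contribution is the observation that, once the
direction is kept as a hidden variable, these tools give a complete proof for
the gamma channel.

\subsection{Outline of the paper}
Section~\ref{sec:identities} fixes the notation and recalls the identities to
be proved. Section~\ref{sec:channel} contains the change of measure
(Lemma~\ref{lem:ratio}). In Section~\ref{sec:entropy} we differentiate the
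relative entropy (Proposition~\ref{prop:entropy}), and in
Section~\ref{sec:mi} we deduce the gamma GSV identity
(Theorem~\ref{theo:main}). These three statements make up the whole proof,
and no result of \cite{AS,Stroll} is used. We also recover the gamma De Bruijn
identity (Corollary~\ref{cor:debruijn}) and close with two bounds on the
mutual information.

\section{IT identities for Gaussian and gamma targets}
\label{sec:identities}

Throughout, $N$ is a standard Gaussian random variable independent of the
input $X$, and $\mathrm{MMSE}(U,Y)=E[(U-E[U\,|\,Y])^2]$. For $X$ with finite
variance, the Gaussian GSV identity \cite{GSV} reads
\begin{equation}
  \label{eq:gauss}
  \frac{\dd}{\dd r}I(X;\sqrt r X+N)=\frac12\,\mathrm{MMSE}(X,\sqrt r X+N).
\end{equation}

From now on we fix $\alpha\ge1/2$ and $\lambda>0$, and $X$ is nonnegative; it
need not have a density. Let $\gamma(\alpha,\lambda)$ be the law with density
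$\gamma_{\alpha,\lambda}(y)=\lambda^\alpha y^{\alpha-1}e^{-\lambda y}/\Gamma(\alpha)$
on $(0,\infty)$. Let $G\sim\gamma(\alpha-1/2,\lambda)$ be independent of
$(X,N)$, with $G=0$ if $\alpha=1/2$. The channel of \cite{AS} is
$X\mapsto X_r$, where
\begin{equation}
  \label{eq:channel}
  X_r=G+Y_r^2,\qquad Y_r=\sqrt{rX}+\frac{N}{\sqrt{2\lambda}},\qquad r\ge0.
\end{equation}
In particular $X_0\sim\gamma(\alpha,\lambda)$. We also set
\begin{equation*}
  R_r=\sqrt{X_r},\qquad \V_r=\frac{Y_r}{R_r},\qquad W_r=\sqrt X\,\V_r,
\end{equation*}
with $\V_r=0$ when $R_r=0$. Thus $R_r$ is the length of the vector
$(Y_r,\sqrt G)$ and $\V_r$ is the cosine of its polar angle, so that
$W_r^2\le X$. When the input is a constant $x\ge0$ we write $X_r(x)$,
$\V_r(x)$, and so on.

The gamma GSV identity is
\begin{equation}
  \label{eq:gsv}
  \frac{\dd}{\dd r}I(X;X_r)=\lambda\left(
  \int x\,E\big[E[\V_r(x)\,|\,X_r(x)]^2\big]P^X(\dd x)
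  -E\big[E[\sqrt X\,\V_r\,|\,X_r]^2\big]\right).
\end{equation}
It is established in \cite[Proposition 10 and Remark 11]{AS} for positive $X$
with $E[X^{\alpha+4}]<\infty$.

The gamma De Bruijn identity involves the standardized gamma Fisher
information. For a positive random variable $U$ with differentiable density
$p$, this is
\begin{equation*}
  J_{\mathrm{st},\gamma(\alpha,\lambda)}(U)
  =\frac1\lambda E\left[U\left(\Big(\log\frac{p}{\gamma_{\alpha,\lambda}}\Big)'(U)\right)^2\right].
\end{equation*}
Under the same moment assumption and the normalization $E[X]=\alpha/\lambda$
(which is implicit in \cite[Theorem 2]{AS}), the local and integrated forms of
the identity are
\begin{align}
  \label{eq:db}
  \frac{\dd}{\dd r}D\big(X_r\|\gamma(\alpha,\lambda/(1+r))\big)
  &=\frac1r J_{\mathrm{st},\gamma(\alpha,\lambda)}(X_r)-\frac{\alpha r}{1+r},\\
  \label{eq:dbint}
  D(X\|\gamma(\alpha,\lambda))
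  &=\int_0^\infty\left(\frac1r J_{\mathrm{st},\gamma(\alpha,\lambda)}(X_r)
    -\frac{\alpha r}{1+r}\right)\dd r.
\end{align}

\section{The gamma channel in polar coordinates}
\label{sec:channel}

The random variables $X$, $\V_0$ and $R_0$ are independent. This is the
classical beta--gamma independence: for $\alpha>1/2$ the vector
$(Y_0,\sqrt G)$ has density proportional to
$z^{2\alpha-2}e^{-\lambda(y^2+z^2)}$ on the half plane $z>0$, and this density
factorizes in polar coordinates. For $\alpha=1/2$, $\V_0$ and $R_0$ are the
sign and the modulus of a centered Gaussian.

For $r,x\ge0$, $u\in\mathbb R$ and $|v|\le1$, define
\begin{equation*}
  L_{r,u}(x,v)=\exp\big(2\lambda\sqrt{rx}\,uv-\lambda rx\big),
  \qquad
  \ell(r,u)=E\big[L_{r,u}(X,\V_0)\big].
\end{equation*}
Note that $\ell>0$ and $\ell(0,\cdot)=1$. We write $f=\log\ell$, and
$\partial_rf$, $\partial_uf$ for its two partial derivatives.

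\begin{lem}
  \label{lem:ratio}
  Suppose that $E[X]<\infty$. Then $\ell(r,\cdot)$ is the density of
  $P^{R_r}$ with respect to $P^{R_0}$. The function $f$ is continuous on
  $[0,\infty)\times\mathbb R$ and $C^1$ on $(0,\infty)\times\mathbb R$, and
  for each $r>0$, almost surely,
  \begin{equation}
    \label{eq:scores}
    (\partial_rf)(r,R_r)=\sqrt{\frac{\lambda}{2r}}\,E[\sqrt X N\,|\,X_r],
    \qquad
    (\partial_uf)(r,R_r)=2\lambda\sqrt r\,E[W_r\,|\,X_r].
  \end{equation}
\end{lem}

\begin{rem}
  Both formulae are instances of Fisher's identity: the score of an
  observation is the conditional expectation of the score of the complete
  data. The second one is equivalent to \cite[Proposition 5]{AS}.
\end{rem}

\begin{proof}
  Given $(X,G)$, the variables $Y_r$ and $Y_0$ are Gaussian with variance
  $1/(2\lambda)$ and means $\sqrt{rX}$ and $0$. The ratio of their densities
  at $y$ is $\exp(2\lambda\sqrt{rX}\,y-\lambda rX)$. Since $Y_0=R_0\V_0$, we
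  get, for every Borel $\phi\ge0$,
  \begin{equation*}
    E[\phi(X,\V_r,R_r)]=E\big[\phi(X,\V_0,R_0)\,L_{r,R_0}(X,\V_0)\big].
  \end{equation*}
  As $R_0$ is independent of $(X,\V_0)$, this proves the first claim, and it
  shows that
  \begin{equation}
    \label{eq:bayes}
    P^{X,\V_r\,|\,R_r=u}(\dd x,\dd v)
    =\frac{L_{r,u}(x,v)}{\ell(r,u)}\,P^{X,\V_0}(\dd x,\dd v).
  \end{equation}

  Next, $L_{r,u}\le e^{\lambda u^2}$ because $2ab-a^2\le b^2$, and
  \begin{equation}
    \label{eq:logL}
    \partial_r\log L_{r,u}(x,v)=\lambda\sqrt{x/r}\,\big(uv-\sqrt{rx}\big),
    \qquad
    \partial_u\log L_{r,u}(x,v)=2\lambda\sqrt{rx}\,v.
  \end{equation}
  For $(r,u)$ in a compact subset of $(0,\infty)\times\mathbb R$, both
  expressions are bounded in absolute value by a constant times $1+x$.
  Dominated convergence gives the stated regularity and, for either partial
  derivative $\partial$,
  \begin{equation*}
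    \partial f(r,u)
    =E\left[(\partial\log L_{r,u})(X,\V_0)\,\frac{L_{r,u}(X,\V_0)}{\ell(r,u)}\right]
    =E\big[(\partial\log L_{r,u})(X,\V_r)\,\big|\,R_r=u\big],
  \end{equation*}
  where the last equality is \eqref{eq:bayes}. Substituting \eqref{eq:logL}
  and using $R_r\V_r-\sqrt{rX}=N/\sqrt{2\lambda}$ gives \eqref{eq:scores}.
\end{proof}

\section{Relative entropy and estimation theory}
\label{sec:entropy}

The estimation quantity attached to the channel is
\begin{equation*}
  m(r)=E\big[E[W_r\,|\,X_r]^2\big],
\end{equation*}
which satisfies $0\le m(r)\le E[X]$ by Jensen's inequality.

\begin{prop}
  \label{prop:entropy}
  Suppose that $E[X]<\infty$. Then $m$ is continuous on $(0,\infty)$ and, for
  all $r>0$,
  \begin{equation}
    \label{eq:entropy}
    D(X_r\|\gamma(\alpha,\lambda))=E[f(r,R_r)]=\lambda\int_0^r m(s)\,\dd s.
  \end{equation}
\end{prop}

\begin{proof}
  The first equality holds by Lemma~\ref{lem:ratio}, since
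  $X_0\sim\gamma(\alpha,\lambda)$. For the second, consider the path
  $s\mapsto f(s,R_s)$, which is continuous and starts at $0$. Almost surely
  $N\neq0$, and then $R_s$ vanishes for at most one $s$. At every other $s>0$,
  \eqref{eq:channel} gives $\dd R_s/\dd s=W_s/(2\sqrt s)$, so the path is
  $C^1$ there, with derivative
  \begin{equation*}
    \xi_s=(\partial_rf)(s,R_s)+\frac{W_s}{2\sqrt s}\,(\partial_uf)(s,R_s).
  \end{equation*}
  By \eqref{eq:scores}, for each $s>0$ we have almost surely
  \begin{equation}
    \label{eq:key}
    \xi_s=\sqrt{\frac{\lambda}{2s}}\,E[\sqrt XN\,|\,X_s]
    +\lambda\,W_s\,E[W_s\,|\,X_s].
  \end{equation}
  The first term is centered, because $X$ and $N$ are independent. The second
  has mean $\lambda m(s)$. Moreover, the Cauchy--Schwarz inequality gives
  \begin{equation*}
    E|\xi_s|\le\sqrt{\frac{\lambda E[X]}{2s}}+\lambda E[X],
  \end{equation*}
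  which is integrable on $(0,r)$. Hence $f(r,R_r)=\int_0^r\xi_s\,\dd s$ almost
  surely, and Fubini's theorem yields \eqref{eq:entropy}.

  It remains to check that $m$ is continuous. By \eqref{eq:scores}, the process
  $(E[W_s\,|\,X_s]^2)_{s>0}$ has a version with continuous paths. It is
  uniformly integrable, since $E[W_s\,|\,X_s]^2\le E[X\,|\,X_s]$ and the
  conditional expectations of one integrable variable form a uniformly
  integrable family. Its mean $m(s)$ is therefore continuous.
\end{proof}

The next statement is not needed for Theorem~\ref{theo:main}.

\begin{cor}[Gamma De Bruijn identity]
  \label{cor:debruijn}
  Let $\alpha\ge1/2$ and let $X\ge0$ have mean $\alpha/\lambda$. Then
  \eqref{eq:db} holds for all $r>0$, and \eqref{eq:dbint} holds in
  $[0,\infty]$.
\end{cor}

\begin{proof}
  By Lemma~\ref{lem:ratio}, the density of $X_r$ is
  $\gamma_{\alpha,\lambda}(y)\,\ell(r,\sqrt y)$, so that
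  \begin{equation*}
    J_{\mathrm{st},\gamma(\alpha,\lambda)}(X_r)
    =\frac1{4\lambda}E\big[(\partial_uf)(r,R_r)^2\big]=\lambda r\,m(r).
  \end{equation*}
  Set $\delta(r)=D(X_r\|\gamma(\alpha,\lambda/(1+r)))$. Comparing the two gamma
  densities and using $E[X_r]=(1+r)\alpha/\lambda$, we find
  \begin{equation*}
    \delta(r)=D(X_r\|\gamma(\alpha,\lambda))+\alpha\log(1+r)-\alpha r.
  \end{equation*}
  Proposition~\ref{prop:entropy} now gives \eqref{eq:db} and $\delta(0+)=0$.
  Also $\delta'\ge0$, since by the Cauchy--Schwarz inequality
  $\lambda m(r)\ge\lambda E[W_rR_r]^2/E[X_r]=\alpha r/(1+r)$.

  For \eqref{eq:dbint} we must show that
  $\delta(r)\to D(X\|\gamma(\alpha,\lambda))$ as $r\to\infty$. A Gaussian
  integral gives, for $t\ge0$,
  \begin{equation*}
    E[e^{-tX_r}\,|\,X]=(1+t/\lambda)^{-\alpha}\exp\Big(-\frac{trX}{1+t/\lambda}\Big),
  \end{equation*}
  so the channel maps $\gamma(\alpha,\lambda)$ to
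  $\gamma(\alpha,\lambda/(1+r))$. The data processing inequality then gives
  $\delta(r)\le D(X\|\gamma(\alpha,\lambda))$. On the other hand,
  $\delta(r)=D(X_r/(1+r)\|\gamma(\alpha,\lambda))$ and $X_r/(1+r)\to X$ almost
  surely. Relative entropy is lower semicontinuous under convergence in law,
  so $\liminf_{r\to\infty}\delta(r)\ge D(X\|\gamma(\alpha,\lambda))$.
\end{proof}

\section{Mutual information and estimation theory}
\label{sec:mi}

Let $\ell_x$, $f_x$ and $m_x$ denote the functions $\ell$, $f$ and $m$ for the
constant input $x\ge0$. Their explicit expressions show that they are jointly
measurable in $x$ and their other arguments, and
\begin{equation*}
  m_x(r)=x\,E\big[E[\V_r(x)\,|\,X_r(x)]^2\big]\le x.
\end{equation*}

\begin{theo}[Gamma GSV identity]
  \label{theo:main}
  Let $\alpha\ge1/2$, $\lambda>0$, and let $X$ be a nonnegative random variable
  with finite mean. Then $r\mapsto I(X;X_r)$ is finite and continuously
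  differentiable on $(0,\infty)$, and \eqref{eq:gsv} holds for every $r>0$.
\end{theo}

\begin{proof}
  By Lemma~\ref{lem:ratio}, the law of $(X,R_r)$ has density
  $\ell_x(r,u)/\ell(r,u)$ with respect to the product of its marginals.
  Applying Proposition~\ref{prop:entropy} to each constant input and to $X$,
  we obtain
  \begin{align*}
    I(X;X_r)&=\int E[f_x(r,R_r(x))]\,P^X(\dd x)-E[f(r,R_r)]\\
    &=\lambda\int_0^r\left(\int m_x(s)\,P^X(\dd x)-m(s)\right)\dd s.
  \end{align*}
  The splitting in the first line is legitimate because both terms are
  relative entropies, bounded by $\lambda rE[X]$. The last integrand is
  continuous in $s>0$, by Proposition~\ref{prop:entropy}, the bound
  $m_x\le x$ and dominated convergence. Differentiating in $r$ gives
  \eqref{eq:gsv}.
\end{proof}

\begin{rem}
  \begin{itemize}
  \item Since $\int m_x(r)P^X(\dd x)=E[E[W_r\,|\,X,X_r]^2]$, the tower property
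    puts \eqref{eq:gsv} in the same form as \eqref{eq:gauss}:
    \begin{equation*}
      \frac{\dd}{\dd r}I(X;X_r)=\lambda\,\mathrm{MMSE}\big(E[W_r\,|\,X,X_r],\,X_r\big).
    \end{equation*}
  \item For fixed $r>0$ we have $m_x(r)/x\ge E[\V_r(x)]^2\to1$ as
    $x\to\infty$. The integral in \eqref{eq:gsv} is therefore finite exactly
    when $E[X]<\infty$.
  \end{itemize}
\end{rem}

\subsection{An upper bound}

Let $E[X]<\infty$. Theorem~\ref{theo:main} and the inequality $m_x\le x$
extend to such inputs the estimate
$\frac{\dd}{\dd r}I(X;X_r)\le\lambda(E[X]-m(r))$ of \cite[Section 6.1]{AS}. The
mutual information itself can be bounded directly. Since $X\to Y_r\to X_r$ is
a Markov chain, the data processing inequality and the capacity formula for
the Gaussian channel \cite{CT} give
\begin{equation}
  \label{eq:upper}
  I(X;X_r)\le I(X;Y_r)\le\frac12\log\big(1+2\lambda rE[X]\big).
\end{equation}
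If $X\sim\gamma(\alpha,\nu)$ then, by Bernoulli's inequality, the right-hand
side is at most $\alpha\log(1+\lambda r/\nu)$, which is the bound found in
\cite{AS}.

\subsection{A lower bound for $\alpha\ge\frac12$}

Suppose in addition that $\sqrt X$ has a density with finite differential
entropy $h(\sqrt X)$, as is the case for every gamma input. The triangle
inequality in the plane gives $|R_r-\sqrt{rX}|\le R_0$. Thus $T=R_r/\sqrt r$
estimates $S=\sqrt X$ with mean square error at most $\alpha/(\lambda r)$.
Shannon's lower bound $I(S;T)\ge h(S)-\frac12\log(2\pi e\,E[(S-T)^2])$, see
\cite{CT}, yields
\begin{equation}
  \label{eq:lower}
  I(X;X_r)\ge h(\sqrt X)+\frac12\log\frac{\lambda r}{2\pi e\alpha}.
\end{equation}
For these inputs, \eqref{eq:upper} and \eqref{eq:lower} together give
\begin{equation}
  \label{eq:limit}
  \lim_{r\to\infty}\frac{I(X;X_r)}{\frac12\log(1+r)}=1.
\end{equation}

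\begin{rem}
  In \cite{AS}, the limit \eqref{eq:limit} is proved for $\alpha=1/2$ and
  $X\sim\gamma(1/2,\lambda)$, and the case $\alpha>1/2$ is raised as a question
  in Remark 12. For integer $\alpha$ and exponential input, a finer expansion
  which includes the constant term is given in \cite[Theorem 3]{Chi}.
\end{rem}

\end{document}
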